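\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{Exact Recovery of a Planted Dense Subgraph via Linear Programming:\\ Three Sharp Phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the planted dense subgraph model, a hidden cluster contains $\lfloor\rho n\rfloor$ of $n$ vertices, and edges appear with probability $a\log n/n$ inside the cluster and $b\log n/n$ elsewhere. Hajek, Wu and Xu showed that a semidefinite relaxation recovers the cluster down to the information-theoretic threshold. For $a>b>0$ we determine how large a \emph{linear} relaxation, with arbitrary auxiliary variables, must be to do the same. Explicit curves divide the recoverable region into three phases, in which the least number of inequalities is $O(n^2)$, $n^{\Theta(\log n/\log\log n)}$ and $\exp(n^{\Theta(1/\log\log n)})$. In particular, we find the sharp recovery threshold for the class of all polynomial-size linear relaxations. The lower bounds are unconditional.
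\end{abstract}

\section{Introduction}

A basic task in community detection is to locate one unusually dense group of vertices in a network. We study it in the \emph{planted dense subgraph model}. A cluster $C^*\subset[n]$ of size $K$ is drawn uniformly at random. We call its vertices members and the other vertices outliers. Independently, each pair of members is an edge of the observed graph $G$ with probability $p$, and every other pair is an edge with probability $q$. Throughout,
\begin{equation}\label{eq:model}
K=\lfloor\rho n\rfloor,\qquad p=\frac{a\log n}{n},\qquad q=\frac{b\log n}{n},\qquad n\to\infty,
\end{equation}
with $a>b>0$ and $0<\rho<1$ fixed. Let $A$ be the adjacency matrix, $\xi^*$ the indicator vector of $C^*$, and $Z^*=\xi^*(\xi^*)^\top$. Maximum likelihood estimation maximizes $\ip{A}{\xi\xi^\top}$ over $\Xi=\{\xi\in\{0,1\}^n:\sum_i\xi_i=K\}$. Put
\[
\psi_x(\tau)=x-\tau\log\frac{ex}{\tau},\qquad \tau^*=\frac{a-b}{\log a-\log b},\qquad f(a,b)=\psi_a(\tau^*)=\psi_b(\tau^*).
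\]
The threshold for exact recovery is known, and a semidefinite program (SDP) attains it.

\begin{theorem}[\cite{HWX}]\label{thm:hwx}
If $\rho f(a,b)>1$, then with probability tending to one $Z^*$ is the unique maximizer of $\ip{A}{Z}$ over positive semidefinite $Z$ with $Z_{ij}\ge0$, $Z_{ii}\le1$, $\sum_iZ_{ii}=K$ and $\sum_{i,j}Z_{ij}=K^2$. If $\rho f(a,b)<1$, every estimator fails with probability tending to one.
\end{theorem}

We ask how far Theorem~\ref{thm:hwx} can be improved by replacing the SDP with a linear program (LP). Following Yannakakis \cite{Yan}, a \emph{linear relaxation of size $R$} is a set
\[
\calP=\{Z:\ (Z,\zeta)\in Q\text{ for some }\zeta\}\ \supseteq\ \{\xi\xi^\top:\xi\in\Xi\},
\]
where $Q$ is a polyhedron defined by $R$ inequalities and any number of equations. It may depend on $n,a,b,\rho$ but not on $G$. It \emph{succeeds} if $Z^*$ is the unique maximizer of $\ip{A}{Z}$ over $\calP$. Let $R_n^*$ be the least size of a linear relaxation that succeeds with probability at least $1/2$.

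The answer depends on two intervals. When $\rho f(a,b)>1$, define
\begin{equation}\label{eq:intervals}
\rho\,\psi_b(\tau_-)=\rho\,\psi_a(\tau_+)=1,\quad b<\tau_-<\tau^*<\tau_+<a;\qquad
\beta_-=\frac{1+\rho}{2\rho}\,b,\quad \beta_+=\frac a2 .
\end{equation}
The first pair describes \emph{extreme} vertices. In units of $\rho\log n$, $\tau_-$ is the largest number of neighbors that an outlier has in $C^*$, and $\tau_+$ is the smallest number that a member has. The second pair describes \emph{typical} vertices. Give each edge leaving $C^*$ to its outlier end and split all other edges evenly. In the same units, a typical outlier receives $\beta_-$ and a typical member receives $\beta_+$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:model} and $\rho f(a,b)>1$.
\begin{enumerate}
\item[(i)] If $\max\{\tau_-,\beta_-\}<\min\{\tau_+,\beta_+\}$, then $R_n^*=O(n^2)$.
\item[(ii)] If $\beta_-<\beta_+$ and $[\beta_-,\beta_+]\cap[\tau_-,\tau_+]=\emptyset$, then $R_n^*=n^{\Theta(\log n/\log\log n)}$.
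\item[(iii)] If $\beta_->\beta_+$, that is, $a/b<1+1/\rho$, then $R_n^*=\exp\big(n^{\Theta(1/\log\log n)}\big)$.
\end{enumerate}
\end{theorem}

Up to their boundaries, these cases cover the recoverable region. All three occur: for $\rho=1/2$, the pairs $(a,b)=(24,6)$, $(20,5)$ and $(50,25)$ lie in phases (i), (ii) and (iii), respectively. Theorem~\ref{thm:main} is the combination of Theorems~\ref{thm:basic}--\ref{thm:subexp} below.

Earlier converses for exact recovery concern particular programs. The SDP of Theorem~\ref{thm:hwx} becomes suboptimal when $K=O(n/\log n)$ \cite{HWX16}, and the metric LP fails for two equal clusters at logarithmic degree \cite{DKK}. The Sherali--Adams hierarchy has integrality gaps on random graphs for maximum cut \cite{CMM} and for densest $k$-subgraph \cite{BCGVZ,CM}, although $n^{O(1/\log\log n)}$ rounds certify that the maximum cut is close to $1/2$ at polylogarithmic degree \cite{OS}. The lower bounds for arbitrary LPs in \cite{CLRS,KMR} use worst-case instances padded with dummy variables. The closest average-case bound is due to Brown-Cohen and Raghavendra \cite{BR}. It concerns the refutation of predicates that support a pairwise uniform distribution, and so does not cover a quadratic objective such as ours.

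\paragraph{Notation}
We write $D=\log n/\log\log n$ and $e_i=\sum_{j\in C^*}A_{ij}$. The sets $C^*$ and $[n]\setminus C^*$ are the two \emph{sides}. ``With high probability'' (whp) means with probability tending to one. Implicit constants may depend on $a,b,\rho$ and other fixed parameters, and $n$ is always large. For $\xi\in\Xi$ let
\[
v=\xi-\xi^*,\qquad y_i=|v_i|,\qquad s=\sum_iy_i,\qquad \Gap(\xi)=\tfrac12\ip{A}{Z^*-\xi\xi^\top}.
\]
Since $\sum_iv_i=0$, for every real $\lambda$ we have
\begin{equation}\label{eq:gap}
\Gap(\xi)=\sum_{i\in C^*}(e_i-\lambda)y_i+\sum_{i\notin C^*}(\lambda-e_i)y_i-\tfrac12v^\top Av .
\end{equation}

\section{Linear relaxations that succeed}

The standard linearization of the products $\xi_i\xi_j$ gives the following LP over symmetric matrices. It is close to Charikar's LP for the densest subgraph \cite{Cha}.
\begin{equation}\label{eq:basic}
\begin{aligned}
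\max_Z\ &\ip{A}{Z}\\
\text{s.t.}\ &0\le Z_{ij}\le Z_{ii},\quad Z_{ij}\ge Z_{ii}+Z_{jj}-1\quad(i\ne j),\qquad \textstyle\sum_iZ_{ii}=K.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:basic}
If $\rho f(a,b)>1$ and $\max\{\tau_-,\beta_-\}<\min\{\tau_+,\beta_+\}$, then \eqref{eq:basic} succeeds whp.
\end{theorem}

When the two intervals are disjoint, no single multiplier $\lambda$ in \eqref{eq:gap} works. One value is needed for $\xi$ near $\xi^*$ and another for $\xi$ far from it. We let the LP distinguish these cases, without knowing $\xi^*$, by including the linear sketches of Alon, Matias and Szegedy \cite{AMS} among its variables.

Fix a multiset $\mathcal W\subset\{\pm1\}^n$ of size $O(n^4)$ whose uniformly random element has four-wise independent unbiased coordinates. Such a set is obtained from cubic polynomials over a field of characteristic two. The \emph{features} of $\xi$ are its coordinates and the numbers $\ip{w}{\xi}$ for $w\in\mathcal W$. An \emph{atom} is the indicator that one feature takes one given value. For $k\ge2$, let $\calE$ range over linear functionals on the span of the products of at most $k$ atoms, viewed as functions on $\Xi$, and consider
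\begin{equation}\label{eq:lifted}
\begin{aligned}
\max_{Z,\calE}\ &\ip{A}{Z}\\
\text{s.t.}\ &Z=\calE[\xi\xi^\top],\quad \calE[1]=1,\quad \calE[F]\ge0\text{ for every product $F$ of at most $k$ atoms}.
\end{aligned}
\end{equation}
This is a linear relaxation of size $n^{O(k)}$.

\begin{theorem}\label{thm:lifted}
If $\rho f(a,b)>1$, then \eqref{eq:lifted} succeeds whp for some $k=n^{O(1/\log\log n)}$. If in addition $\beta_-<\beta_+$, then $k=O(\log n/\log\log n)$ suffices.
\end{theorem}

\section{Lower bounds for all linear relaxations}

The next two theorems match these upper bounds.

\begin{theorem}\label{thm:quasi}
Suppose that $\rho f(a,b)>1$, and that $\beta_+<\tau_-$ or $\beta_->\tau_+$. There is $c>0$ such that, for any sequence of linear relaxations of size at most $n^{c\log n/\log\log n}$, whp $Z^*$ is not a maximizer.
\end{theorem}

\begin{theorem}\label{thm:subexp}
Suppose that $\beta_->\beta_+$. There is $c>0$ such that, for any sequence of linear relaxations of size at most $\exp(n^{c/\log\log n})$, whp $Z^*$ is not a maximizer.
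\end{theorem}

In both cases a small LP cannot rule out a vertex set that contains almost all edges incident to it. For Theorem~\ref{thm:subexp} this fictitious set has linear size and replaces $C^*$. For Theorem~\ref{thm:quasi} it has only a small power of $n$ vertices, so that it can be exchanged for equally many extreme vertices of the other side. Small sets are easier to rule out, which accounts for the two different sizes.

\begin{remark}
Apart from boundary cases, the elementary program \eqref{eq:basic} is therefore optimal among all linear relaxations of polynomial size. The three phases persist up to the curve $\rho f(a,b)=1$, where $\tau_\pm$ meet at $\tau^*$. For $\rho=1/2$, points just above the curve are in phase (iii) if $a/b<3$, in phase (ii) if $3<a/b<x_0$, and in phase (i) if $a/b>x_0$. Here $x_0\approx4.92$ solves $x\log x=2(x-1)$.
\end{remark}

\begin{remark}
As in \cite{HWX}, success means that the relaxation is exact. We make no claim about rounding a fractional solution. We also leave open the phase boundaries and the constants in the exponents of Theorem~\ref{thm:main}.
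\end{remark}

\section{Proofs}

We begin with two ingredients: estimates for the random graph, and a tool that turns locally consistent distributions into feasible points of any small LP.

\subsection{Degrees and spectrum of the graph}

We use two results of \cite{HWX}. By \cite[Theorem 5]{HWX}, $\|A-\E A\|=O(\sqrt{\log n})$ whp. By \cite[Lemma 2]{HWX}, if $X$ is binomial with $\rho n+o(n)$ trials and success probability $x\log n/n$, then $\Prob\{X\le\rho\tau\log n\}$ for $0<\tau<x$, and $\Prob\{X\ge\rho\tau\log n\}$ for $\tau>x$, equal $n^{-\rho\psi_x(\tau)+o(1)}$.

By the Chernoff bound we may fix an integer $d=\Theta(\log n)$, with $d\ge np$, that whp bounds all degrees. Also, whp the numbers of edges within each side and between the sides are asymptotic to their means. Given $\epsilon>0$, call a vertex \emph{atypical} if its number of neighbors on one of the sides differs from its mean by more than $\epsilon\log n$.

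\begin{lemma}\label{lem:graph}
Let $\rho f(a,b)>1$ and fix a small $\epsilon>0$. The following hold whp.
\begin{enumerate}
\item[(a)] All members have $e_i\ge\rho(\tau_+-\epsilon)\log n$, and all outliers have $e_i\le\rho(\tau_-+\epsilon)\log n$.
\item[(b)] There are $n^{\Omega(1)}$ members with $e_i\le\rho(\tau_++\epsilon)\log n$, and $n^{\Omega(1)}$ outliers with $e_i\ge\rho(\tau_--\epsilon)\log n$.
\item[(c)] There are at most $n^{1-\Omega(1)}$ atypical vertices, and every vertex has $O(1)$ atypical neighbors.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is a union bound. In (b) both expected counts are $n^{\Omega(1)}$. The events for outliers are independent. For distinct members $i,j$ and any $m$,
\[
\Prob\{e_i\le m,\ e_j\le m\}\le\Prob\{e_i-A_{ij}\le m\}^2\le(1-p)^{-2}\,\Prob\{e_i\le m\}^2,
\]
so Chebyshev's inequality applies in both cases. For (c), a deviation of $\frac\epsilon2\log n$ has probability at most $n^{-c}$ for some $c>0$, and Markov's inequality gives the first claim. For constant $m$, the edges that leave a set of $m+1$ vertices from distinct vertices are independent. Hence some vertex has $m$ atypical neighbors with probability at most $n(np)^mn^{-cm}$, which vanishes if $m>1/c$.
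\end{proof}

\subsection{From local distributions to arbitrary linear programs}

In this subsection product spaces are finite, and norms and densities refer to the uniform measure. A function of $x_T$ is \emph{degenerate} if averaging over any one coordinate in $T$ gives zero. The orthogonal projection onto such functions is
\[
F^{=T}=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\,\E[F\mid x_{T'}].
\]
The following estimates are crude forms of global hypercontractivity \cite{KLLM}.

\begin{lemma}\label{lem:moments}
Let $\ell\ge1$, let $t\ge2$ be even, and let $F=\sum_{|U|=\ell}F_U$, where $F_U$ is a degenerate function of $x_U$. Then
\begin{align}
\|F\|_t^2&\le(4t)^\ell\sum_U\|F_U\|_\infty^2,\label{eq:mom1}\\
\|F\|_t^2&\le(4t^2\ell)^\ell\max_{J,x_J}\sum_{U\supseteq J}\E[F_U^2\mid x_J].\label{eq:mom2}
\end{align}
If $\varphi$ is the density of the uniform distribution on a set of measure $\alpha$, then
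\begin{equation}\label{eq:level}
\sum_{|T|=\ell}\|\varphi^{=T}\|_1^2\le(16t)^\ell\alpha^{-2/t}.
\end{equation}
\end{lemma}
\begin{proof}
Take independent copies $x^+,x^-$ and put $G_U=\sum_{\varepsilon\in\{\pm\}^U}(\prod_u\varepsilon_u)F_U((x_u^{\varepsilon_u})_u)$. Then $\E[G_U\mid x^+]=F_U(x^+)$, and exchanging $x_u^+$ with $x_u^-$ changes the sign of $G_U$ when $u\in U$. Make these exchanges at random. Bonami's inequality $\|P\|_t\le t^{\ell/2}\|P\|_2$ for polynomials of degree $\ell$ in independent signs \cite[Theorem 9.21]{OD} gives
\[
\|F\|_t^2\le\Big\|\sum_UG_U\Big\|_t^2\le t^\ell\Big\|\sum_UG_U^2\Big\|_{t/2}.
\]
This proves \eqref{eq:mom1}. Let $B$ be the maximum in \eqref{eq:mom2}. By Cauchy--Schwarz, $\sum_{U\supseteq J}\E[G_U^2\mid x_J^\pm]\le4^\ell B$. Expand $\E(\sum_UG_U^2)^{t/2}$ and sum out one factor at a time, conditioning on the coordinates of the remaining factors. There are at most $(t\ell)^\ell$ possible intersections $J$ with those coordinates. So each factor costs at most $(4t\ell)^\ell B$, which proves \eqref{eq:mom2}.

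For \eqref{eq:level}, let $a_T=\|\varphi^{=T}\|_1$ and $F_T=a_T(\operatorname{sgn}\varphi^{=T})^{=T}$, so that $\|F_T\|_\infty\le2^\ell a_T$. By H\"older's inequality, $\sum_Ta_T^2=\E[\varphi F]\le\alpha^{-1/t}\|F\|_t$. Now apply \eqref{eq:mom1}.
\end{proof}

Let a finite group $\Gamma$ act transitively on a set $\Omega$, and call the elements of $[N]$ \emph{sites}. A \emph{$k$-local distribution} $\mu$ is a family of probability densities $\mu_S$ on $\Omega^S$, for $S\subseteq[N]$ with $|S|\le k$, that is consistent under taking marginals. The signed density
\[
\bar\mu=\sum_{|S|\le k}\mu_S^{=S}
\]
on $\Omega^N$ has mean one and has the $\mu_S$ as marginals. For $z\in\Omega^I$, let $\mu_{T|z}$ be the conditional density on $\Omega^T$ given $x_I=z$. We call $\mu$ \emph{$\gamma$-sparse} if, whenever $\mu_I(z)>0$ and $1\le\ell\le k-|I|$,
\begin{equation}\label{eq:sparse}
\sum_{T\subseteq[N]\setminus I,\ |T|=\ell}\big\|\mu_{T|z}^{=T}\big\|_1\le N^{(1/2+\gamma)\ell}.
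\end{equation}
A pair $g=(\pi,\sigma)$, where $\pi$ permutes $[N]$ and $\sigma\in\Gamma^N$, acts on $\Omega^N$ by $(gx)_u=\sigma_ux_{\pi(u)}$.

The next proof passes to a blockwise-dense restriction, an idea from \cite{GLMWZ,KMR}. As in \cite{BR}, we restrict the instance and then use moment bounds in $x$.

\begin{lemma}\label{lem:lift}
Fix $C_0\ge1$ and put $\gamma=1/(100C_0)$, $\delta=\gamma^2/(16C_0)$. Let $|\Omega|\le N^{C_0}$, $k=N^{o(1)}$, and let $\mu$ be a $\gamma$-sparse $k$-local distribution. For large $N$, every $F:\Omega^N\to[0,1]$ and uniformly random $g$,
\[
\Prob\big\{\E_x[F(x)\bar\mu(gx)]<-N^{-\delta k}\big\}\le N^{-\delta k}.
\]
\end{lemma}
\begin{proof}
Suppose that the set $B_0$ of such $g$ has measure greater than $N^{-\delta k}$.

\emph{Restriction.} Write $g_I=(\pi(u),\sigma_u)_{u\in I}$. Choose $I$ of maximal size such that some value $\iota$ has $\Prob\{g_I=\iota\mid B_0\}\ge(N^{\gamma-1}/|\Gamma|)^{|I|}$, and let $B=B_0\cap\{g_I=\iota\}$. Since $\Prob\{g_I=\iota\}\le(e/(N|\Gamma|))^{|I|}$, the number $\alpha=\Prob\{B\mid g_I=\iota\}$ satisfies $1\ge\alpha\ge N^{-\delta k}(N^\gamma/e)^{|I|}$. Hence $\alpha\ge N^{-\delta k}$ and $|I|\le2\delta k/\gamma\le k/2$. From now on $g$ is uniform on $B$. By maximality,
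\begin{equation}\label{eq:spread}
\Prob\{g_T=\iota'\}\le(N^{\gamma-1}/|\Gamma|)^{|T|}\qquad\text{for all $T$ disjoint from $I$ and all $\iota'$.}
\end{equation}
Let $H(x)=\E_g\bar\mu(gx)$. By the definition of $B_0$, $\E_x[FH]<-N^{-\delta k}$. We will contradict this by bounding the negative part $H^-$.

\emph{Expansion.} Fix $x_{\pi(I)}$. This fixes $z=(gx)_I$ for all $g\in B$. Then $\bar\mu(z,\cdot)=\sum_Tc_T$, summed over $T$ disjoint from $I$ with $|T|\le k$, where
\[
c_T=\sum_{J\subseteq I,\ |J|\le k-|T|}\ \sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\mu_{J'}(z_{J'})\,\mu_{T|z_{J'}}^{=T}.
\]
Terms with $\mu_{J'}(z_{J'})=0$ are read as zero. If $|T|\le k/2$, the sum collapses to $c_T=\mu_I(z)\mu_{T|z}^{=T}$. Put $m_\ell=\mu_I(z)$ for $\ell\le k/2$ and $m_\ell=(3|\Omega|)^{|I|}$ otherwise. In both cases $m_\ell\le N^{\gamma k/4}$, and for $|T|=\ell\ge1$,
\begin{equation}\label{eq:cT}
\|c_T\|_1\le2^\ell m_\ell,\qquad\sum_{|T|=\ell}\|c_T\|_1\le m_\ell N^{(1/2+\gamma)\ell}.
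\end{equation}
We have $H=\mu_I(z)+\sum_{\ell=1}^kH_\ell$ and $H_\ell=\sum_{|U|=\ell}h_U$. Here $U$ avoids $\pi(I)$, and
\[
h_U(x_U)=\E_g\big[c_T((gx)_T)\big],\qquad T=\pi^{-1}(U),
\]
is degenerate.

\emph{Moments.} A uniform element of $\Gamma$ maps any point to a uniform point of $\Omega$. So \eqref{eq:spread} and \eqref{eq:cT} give
\begin{equation}\label{eq:sup}
\|h_U\|_\infty,\ \ \E_\pi\|c_{\pi^{-1}(U)}\|_1\ \le\ \ell!\,N^{(\gamma-1)\ell}\sum_{|T|=\ell}\|c_T\|_1\ \le\ m_\ell N^{(3\gamma-1/2)\ell}.
\end{equation}
Given $\pi$, the vector $(\sigma_u)_{u\notin I}$ is uniform on a set of some measure $\alpha_\pi$. Let $\varphi_\pi$ be its density. The law of $\pi$ is weighted by $\alpha_\pi/\alpha$, so $\E_\pi[1/\alpha_\pi]\le1/\alpha$. With $t=2\lceil k\log N\rceil$, Jensen's inequality gives $\E_\pi\alpha_\pi^{-2/t}\le e$.

The function $c_T((gx)_T)$ is also degenerate in $\sigma_T$, so it is orthogonal to every component of $\varphi_\pi$ except $\varphi_\pi^{=T}$. Therefore $\|h_U\|_1\le\E_\pi[\|c_T\|_1\|\varphi_\pi^{=T}\|_1]$, again with $T=\pi^{-1}(U)$. By Cauchy--Schwarz, \eqref{eq:level}, \eqref{eq:cT} and \eqref{eq:sup},
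\[
\sum_U\|h_U\|_1^2\le2^\ell m_\ell^2N^{(3\gamma-1/2)\ell}\cdot e(16t)^\ell\le m_\ell^2N^{(4\gamma-1/2)\ell}.
\]
There are at most $N^\ell$ sets $U$, so
$\sum_U\|h_U\|_2^2\le\max_U\|h_U\|_\infty\sum_U\|h_U\|_1\le m_\ell^2N^{(5\gamma-1/4)\ell}$.
Conditioning on $x_J$ increases the mean of a nonnegative function by a factor of at most $|\Omega|^{|J|}$. Together with \eqref{eq:sup}, this yields
\[
\sum_{U\supseteq J}\E[h_U^2\mid x_J]\le m_\ell^2\min\big\{N^{6\gamma\ell-|J|},\ N^{C_0|J|+(5\gamma-1/4)\ell}\big\}\le m_\ell^2N^{-3\gamma\ell},
\]
where we use the first term if $|J|\ge9\gamma\ell$ and the second otherwise. By \eqref{eq:mom2}, $\|H_\ell\|_t\le m_\ell N^{-\gamma\ell}$.

\emph{Conclusion.} The sum $W=\sum_{\ell\le k/2}H_\ell$ has $\|W\|_t\le2N^{-\gamma}\mu_I(z)$. Hence $\E(\mu_I(z)+W)^-\le\mu_I(z)(2N^{-\gamma})^t\le N^{-\gamma k/4}$. The terms with $\ell>k/2$ have total $L^1$ norm at most $2N^{-\gamma k/4}$. This holds for every $x_{\pi(I)}$, so $\E H^-\le3N^{-\gamma k/4}<N^{-\delta k}$, a contradiction.
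\end{proof}

Call a map $\xi:\Omega^N\to\Xi$ \emph{equivariant} if for each $g$ there is a permutation $\hat g$ of $[n]$ such that $\xi(gx)_i=\xi(x)_{\hat g(i)}$ for all $x$ and $i$. We obtain a deterministic criterion for failure.

\begin{lemma}\label{lem:fail}
In the setting of Lemma~\ref{lem:lift}, let $N=n^{\Omega(1)}$ and $k\to\infty$. Fix an instance $(G,C^*)$ and an equivariant map $\xi$ with
\begin{equation}\label{eq:neg}
\E_x[\Gap(\xi(x))\bar\mu(x)]\le-1 .
\end{equation}
Let $\calP$ be a linear relaxation of size $R\le N^{\delta k/2}$. For all but an $o(1)$ fraction of $g$, the planted matrix of the instance relabeled by $\hat g$ is not a maximizer over $\calP$.
\end{lemma}
\begin{proof}
For each $x$ choose $\zeta(x)\in Q$ projecting to $\xi(x)\xi(x)^\top$. Let $F_j(x)\ge0$ be the slack of the $j$th inequality at $\zeta(x)$, and let $x^{(j)}$ maximize $F_j$. Put $\eta=N^{-\delta k}$. By Lemma~\ref{lem:lift}, with probability at least $1-\eta R$ we have $\E_x[F_j(x)\bar\mu(gx)]\ge-\eta F_j(x^{(j)})$ for all $j$. In that case the affine combination
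\[
\frac{1}{1+\eta R}\Big(\E_x[\zeta(x)\bar\mu(gx)]+\eta\sum_{j=1}^R\zeta(x^{(j)})\Big)
\]
satisfies all equations and inequalities of $Q$. The gap of $\xi(x)$ in the relabeled instance is $\Gap(\xi(gx))$. So the gap of this feasible point is at most $(-1+\eta Rn^2)/(1+\eta R)<0$.
\end{proof}

\subsection{Proofs for the upper bounds}

For functions on $\Xi$, write $F\ge_kF'$ if $F-F'$ is a nonnegative combination of products of at most $k$ atoms. Every nonnegative function of at most $k$ features is $\ge_k0$. Such inequalities can be added, and $F\ge_k0$, $F'\ge_{k'}0$ imply $FF'\ge_{k+k'}0$. The coefficients may depend on $G$ and $\xi^*$.

\begin{lemma}\label{lem:cert}
If $\Gap\ge_kcs$ for some $c>0$ and $k\ge2$, then \eqref{eq:lifted} succeeds. If, on $\{0,1\}^n$, $\Gap-cs$ is a multiple of $\sum_iv_i$ plus a sum of nonnegative functions of two coordinates, then \eqref{eq:basic} succeeds.
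\end{lemma}
\begin{proof}
If $Z=\calE[\xi\xi^\top]$ is feasible and $\ip AZ\ge\ip A{Z^*}$, then $c\,\calE[s]\le\calE[\Gap]\le0$. So $\calE[y_i]=0$ for all $i$. Since $\pm(\xi_i\xi_j-\xi_i^*\xi_j^*)\le_2y_i+y_j$, we get $Z=Z^*$. For \eqref{eq:basic}, define $\calE[1]=1$, $\calE[\xi_i]=Z_{ii}$ and $\calE[\xi_i\xi_j]=Z_{ij}$. The constraints say that $\calE[\sum_iv_i]=0$ and that $\calE$ is nonnegative on nonnegative functions of two coordinates. The same argument applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basic}]
Choose $\tau\in(\tau_-,\tau_+)\cap(\beta_-,\beta_+)$ and take $\lambda=\rho\tau\log n$ in \eqref{eq:gap}. An edge between the sides has $v_iv_j\le0$. For an edge within a side, bound $v_iv_j=y_iy_j$ by $y_i$ if $i$ is typical and $j$ is not, and by $(y_i+y_j)/2$ if both or neither are typical. Each bound involves two coordinates.

By Lemma~\ref{lem:graph}(c), an atypical vertex is charged $O(1)$, and a typical vertex is charged at most half its degree within its side, plus $O(1)$. By Lemma~\ref{lem:graph}(a), the resulting coefficient of $y_i$ is at least $(\rho\kappa_i-O(\epsilon))\log n$, where $\kappa_i$ is given by
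\[
\begin{array}{c|cc}
&\text{typical}&\text{atypical}\\\hline
\text{member}&\beta_+-\tau&\tau_+-\tau\\
\text{outlier}&\tau-\beta_-&\tau-\tau_-
\end{array}
\]
All four entries are positive. Take $\epsilon$ small and apply Lemma~\ref{lem:cert}.
\end{proof}

For Theorem~\ref{thm:lifted} we build one certificate for small $s$ and one for large $s$, and join them using the sketches. We assume $\rho f(a,b)>1$.

\begin{lemma}\label{lem:near}
There are $c>0$ and $B=e^{O(D)}$ such that whp $\Gap\ge_{O(D)}(cs-Bs^2/n)\log n$.
\end{lemma}
\begin{proof}
Let $P=A/d$ and $P_0=P-\E P$. Their absolute row sums are at most $1$ and $2$, the entries of $\E P$ are at most $1/n$, and $\|P_0\|^j\le1/n$ for $j\ge3D$. The identity $P^j=P_0^j+\sum_{l<j}P_0^l(\E P)P^{j-1-l}$ then shows that all entries of $P^j$ are at most $2^j/n$ when $j\ge3D$.

Give each vertex $d$ slots, filled by its neighbors and by blanks. Start a walk at a vertex $i$ with $y_i=1$. In each of $t=\lceil3D/\epsilon\rceil$ steps, pick a uniform slot of the current vertex. Move if it holds a vertex $i'$ with $y_{i'}=1$, and stay otherwise. Let $N_j=\sum_iy_i\Prob_i\{\text{exactly $j$ moves}\}$, a function of $\xi$. The transition matrix is symmetric and so preserves counting measure on the support of $y$. Hence
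\[
\sum_jN_j=s,\qquad\sum_jjN_j=t\,y^\top Py .
\]
A starting vertex, a slot sequence and a set of move times contribute to $N_j$ either zero or $d^{-t}$ times a product of at most $t+1$ atoms. These atoms include the $y$-values of the first and last vertices. Dropping the other atoms gives $0\le_{t+1}N_j\le_{t+1}\binom tjy^\top P^jy$. Separating $j\le\epsilon t$ from $j>\epsilon t$, we obtain
\[
y^\top Py\ \le_{t+1}\ \epsilon s+\sum_{j>\epsilon t}\binom tj2^j\frac{s^2}{n}\ \le_2\ \epsilon s+3^t\frac{s^2}n .
\]
Now take $\lambda=\rho\tau^*\log n$ in \eqref{eq:gap}. By Lemma~\ref{lem:graph}(a), all linear coefficients are at least $2c\log n$ for some $c>0$. Finally, $v^\top Av\le_2d\,y^\top Py$, and we choose $\epsilon$ so that $\epsilon d\le c\log n$.
\end{proof}

\begin{lemma}\label{lem:far}
There is $c>0$ such that whp $\Gap\ge_k(cs-n^{1-c})\log n$, with $k=2$ if $\beta_-<\beta_+$, and with $k=e^{O(D)}$ in general.
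\end{lemma}
\begin{proof}
If $\beta_-<\beta_+$, take $\lambda=\rho\tau\log n$ with $\tau\in(\beta_-,\beta_+)$. Use $v_iv_j\le_20$ between the sides and $v_iv_j\le_2(y_i+y_j)/2$ within them. Typical vertices get coefficients $\Omega(\log n)$, as in the proof of Theorem~\ref{thm:basic}. The others get coefficients at least $-O(\log n)$. The claim follows from $y_i\le_11$ and Lemma~\ref{lem:graph}(c).

The general case uses a local spectral certificate in the spirit of \cite{OS}. Let $M$ be symmetric with absolute row sums $b_o\le b_{\max}$. For a nonzero row $o$, sample $i_1,\dots,i_k$ independently with probabilities $|M_{oi}|/b_o$. Then
\[
0\le_k\E\Big(\frac{b_o}k\sum_{l=1}^k\operatorname{sgn}(M_{oi_l})v_{i_l}\Big)^2=\frac{k-1}k(Mv)_o^2+\frac{b_o}k\sum_i|M_{oi}|y_i .
\]
Summing over $o$ gives $v^\top M^2v\ge_k-s$ whenever $k\ge b_{\max}^2+1$. Let $U=(A-\E A)/(\epsilon\log n)$ and choose $m$ with $2D\le2^m<4D$. We have
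\[
\mathbf I-U=\sum_{j=0}^{m-1}2^{-j-1}\big(\mathbf I-U^{2^j}\big)^2+2^{-m}\big(\mathbf I-U^{2^m}\big).
\]
The matrices being squared have absolute row sums $e^{O(D)}$. The absolute row sums of $U^{2^m}$ are at most $\sqrt n\|U\|^{2^m}\le1$, so $v^\top(\mathbf I-U^{2^m})v\ge_20$. Thus $v^\top Uv\le_k2s$ for some $k=e^{O(D)}$.

On $\Xi$ we have $s/2=\sum_{i\in C^*}y_i\le_1K$, and so $v^\top\E[A]v\le_2(p-q)s^2/4\le_2(p-q)Ks/2$. Hence
\[
\tfrac12v^\top Av\le_k\big(\tfrac14\rho(a-b)+\epsilon\big)s\log n .
\]
With $\lambda=\frac12\rho(a+b)\log n$, typical vertices have linear coefficients at least $(\frac12\rho(a-b)-2\epsilon)\log n$ in \eqref{eq:gap}. Take $\epsilon$ small and treat atypical vertices as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lifted}]
Take $c$ small enough for both lemmas and put $s_0=n^{1-c/2}$. For uniform $w\in\mathcal W$, the variable $X_w=\ip wv^2$ is a function of one feature. Four-wise independence gives $\E X_w=s$ and $\E X_w^2=3s^2-2s$. Let
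\[
J_w=\ind{X_w\ge s_0},\qquad\chi=1-\E J_w,\qquad\theta=\E[X_w(1-J_w)].
\]
Then $0\le_1\chi\le_11$, $\ 1-\chi\le_1s/s_0$ and $0\le_1\theta\le_1s_0$. For independent $w,w'$,
\[
(3s^2-2s)(1-\chi)-(s-\theta)^2=\tfrac12\E(X_wJ_{w'}-X_{w'}J_w)^2\ge_20 .
\]
Also $(s-\theta)^2\ge_2s^2-2s_0s$. Together these give $\chi s^2\le_2\frac23s^2+\frac23s_0s$. Multiplying by powers of $\chi$ and using induction,
\[
\chi^ms^2\le_{m+2}(2/3)^ms^2+2s_0s,\qquad0\le_m1-\chi^m\le_mms/s_0 .
\]
Multiply Lemma~\ref{lem:near} by $\chi^m$, multiply Lemma~\ref{lem:far} by $1-\chi^m$, and add. Since $s^2\le_2ns$,
\[
\frac{\Gap}{\log n}\ \ge_{k+m+O(D)}\ \Big(c-B(2/3)^m-(2B+m)n^{-c/2}\Big)s ,
\]
where $k$ is as in Lemma~\ref{lem:far}. The bracket is positive for some $m=O(D)$, and Lemma~\ref{lem:cert} completes the proof.
\end{proof}

\subsection{Proofs for the quasi-polynomial lower bound}

We need a local distribution that selects very few vertices, and yet nearly always selects a given neighbor of a selected vertex. Like the solution in \cite{BCGVZ}, it is built from Steiner tree lengths.

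\begin{lemma}\label{lem:patch}
Fix a small $\epsilon>0$, a sufficiently large integer $r=r(\epsilon)$, and $\gamma>0$. Let $G'$ be a graph whose vertices form blocks $V_1,\dots,V_N$ of size $M$, where $M,N\to\infty$. Suppose that every ball of radius $L$ induces a tree, meets each block at most once, and has at most $\Delta=N^{\gamma/2}$ vertices. Let $2\le k\le\min\{\epsilon L,\log N\}$. Then there is a $\gamma$-sparse $k$-local distribution in which each $x_u$ is a uniform $r$-subset of $V_u$, and both ends of any given edge of $G'$ are selected with probability at least $(1-4\epsilon)r/M$.
\end{lemma}
\begin{proof}
\emph{Nonnegative intensities.} For a nonempty vertex set $W$, let $\operatorname{st}(W)\le\infty$ be the least number of edges in a connected subgraph containing $W$. Put
\[
c(j)=(1-j/L)_+^k,\qquad\omega(W)=c(\operatorname{st}(W)).
\]
For $|S|\le k$ and nonempty $U\subseteq V_S=\bigcup_{u\in S}V_u$, define
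\[
\nu_S(U)=\sum_{U\subseteq W\subseteq V_S}(-1)^{|W\setminus U|}\omega(W),\qquad\text{so that}\qquad\sum_{W\subseteq U\subseteq V_S}\nu_S(U)=\omega(W).
\]
We claim that $\nu_S(U)\ge0$. Fix $i\in U$ and let $Q_i$ be the set of vertices of $V_S$ within distance $L$ of $i$. Then $|Q_i|\le k$. Let $\mathcal T$ be the subtree of the ball spanned by $Q_i$. For $i\in W\subseteq V_S$, the weight $\omega(W)$ vanishes unless $W\subseteq Q_i$, and in that case it can be computed inside $\mathcal T$.

A subtree $F\ni i$ of $\mathcal T$ has $|F|$ edges and $b(F)\le k-1$ boundary edges in $\mathcal T$, because these lead to distinct vertices of $Q_i$. The law of the cluster of $i$ in bond percolation gives the polynomial identity $\sum_{F\supseteq F_0}\theta^{|F|}(1-\theta)^{b(F)}=\theta^{|F_0|}$ for each subtree $F_0\ni i$. Replacing every $\theta^j$ by $c(j)$ yields
\[
\sum_{F\supseteq F_0}m(F)=c(|F_0|),\qquad m(F)=\sum_j(-1)^j\binom{b(F)}jc(|F|+j).
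\]
We have $m(F)\ge0$, since $c$ has $k-1$ continuous derivatives of alternating sign. By M\"obius inversion, $\nu_S(U)$ is the sum of $m(F)$ over those $F$ whose vertices in $Q_i$ are exactly $U$. This proves the claim.

\emph{The distribution.} Let $t_0=(1-\epsilon)r/M$. For each $S$, take a Poisson process of subsets of $V_S$, called patches, with intensity $t_0\nu_S$. Since the intensities are determined by $\omega$, the nonempty traces of the patches on $V_{S'}$ form the process for $S'\subseteq S$. A patch has diameter at most $L$ and meets each block at most once.

Let $Y$ be the union of the patches. Give each block an independent uniform ordering, move the vertices of $Y$ to the front, and let $x_u$ consist of the first $r$ vertices of $V_u$. This defines a $k$-local distribution. The vertices of a single block are covered independently with equal probabilities, so $x_u$ is uniform.

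For an edge $ij$ we have $\omega(\{i,j\})\ge1-\epsilon$. So some patch contains both ends with probability at least $(1-\epsilon-o(1))t_0$. Independently, the other patches cover fewer than $r$ vertices in each of the two blocks with probability at least $1-2\Prob\{\mathrm{Poisson}((1-\epsilon)r)\ge r\}$. This is at least $1-\epsilon$ for large $r$. On these two events both $i$ and $j$ are selected, which gives the stated bound.

\emph{Sparsity.} Fix $I,z$ and $T$ as in \eqref{eq:sparse}. Let $\Pi$ be the process for $I\cup T$, and let $\Pi_u$, $u\in T$, be independent copies. Call a patch \emph{shared} if it meets at least two blocks. Define $x_u'$ like $x_u$, with the same ordering, but using the unshared patches of $\Pi$ and the shared patches of $\Pi_u$. For any $T'\subseteq T$, the labels $x'_u$ with $u\in T\setminus T'$ are independent, uniform, and independent of $x_{I\cup T'}$. Therefore $\mu_{T|z}^{=T}$ is the density of the signed measure $\E[\bigotimes_{u\in T}(\delta_{x_u}-\delta_{x_u'})\mid x_I=z]$, and
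\begin{equation}\label{eq:couple}
\|\mu_{T|z}^{=T}\|_1\le2^\ell\,\Prob\{x_u\ne x_u'\text{ for all }u\in T\mid x_I=z\}.
\end{equation}

Condition also on $Y_I=Y\cap V_I$. The joint law of $(x_I,Y_I)$ does not depend on $T$. Let $E$ be the set of sites whose blocks lie within distance $L$ of $Y_I$, so $|E|\le\Delta|Y_I|$. Let $\Pi'$ consist of the patches of $\Pi$ that miss $V_I$, together with all the $\Pi_u$. It is a Poisson process independent of the conditioning. On the event in \eqref{eq:couple}, every block indexed by $T\setminus E$ meets a shared patch of $\Pi'$. The mean number of patches of $\Pi'$ meeting all blocks indexed by a set $B$ is at most $\kappa(B)=(k+1)t_0\sum_W\omega(W)$, where $W$ ranges over the transversals of those blocks. This bound does not depend on $T$, and
\[
\sum_{B\ni u,\ |B|=j}\kappa(B)\le(k+1)r\Delta^{j-1}.
\]

On that event, list the sites of $T$ in groups. First list the sites of $T\cap E$ one at a time. Then repeatedly choose a shared patch of $\Pi'$ meeting an unlisted site, and list all unlisted sites that it meets as one group. If this group is a single site, the patch also meets a site that is in $I$ or already listed. The chosen patches are distinct, and the expected number of tuples of distinct Poisson points is a product of intensities. Take a union bound over lists and sum over $T$, one group at a time. The contributions are at most
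\[
\Delta|Y_I|\ \text{ for a site of }E,\qquad k(k+1)r\Delta\ \text{ for another single site},\qquad N(k+1)r\Delta^{j-1}\ \text{ for $j\ge2$ sites}.
\]
There are at most $4^\ell$ sequences of group types. If $|Y_I|\le\log^4N$, the total is therefore at most $(\Delta N^{1/2+o(1)})^\ell$.

It remains to treat large $Y_I$. The number of patches meeting $V_I$ is Poisson with mean at most $kr$, and each has at most $k$ vertices. So $\Prob\{|Y_I|>\log^4N\}\le e^{-\log^3N}$. By considering the event that no patch meets $V_I$, we get $\Prob\{x_I=z\}\ge e^{-kr}\binom Mr^{-|I|}$. When $M\le N^{O(1)}$ this is $e^{-O(\log^2N)}$, and large $Y_I$ contributes $o(1)$ after summing \eqref{eq:couple} over $T$. For general $M$, let $P_z$ be the set of at most $kr$ vertices selected by $z$, and condition on the patches that meet $P_z$. Given these, the probability of $x_I=z$ is largest when no other patch meets $V_I$, an event of probability at least $e^{-kr}$. Thus conditioning on $x_I=z$ increases the probability of any event about the other patches by a factor of at most $e^{kr}$. The patches meeting $P_z$ cover at most $k^2r$ vertices of $V_I$, since a ball meets each block at most once. Hence, for every $M$,
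\[
\Prob\{|Y_I|>\log^4N\mid x_I=z\}\le e^{kr}\,\Prob\{\mathrm{Poisson}(kr)>\tfrac12\log^3N\}\le e^{-\log^3N},
\]
and the contribution is again $o(1)$. This proves \eqref{eq:sparse}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quasi}]
Condition on $C^*$. If $\beta_+<\tau_-$, let $V=C^*$. Otherwise $\beta_->\tau_+$, and we let $V=[n]\setminus C^*$. Fix a small $\epsilon$ and take $r$ from Lemma~\ref{lem:patch}. Let $N=\lfloor n^{c_0}\rfloor$ with $0<c_0<1/2$ small. By Lemma~\ref{lem:graph}(b), whp the side opposite to $V$ contains a set $X$ of $rN$ vertices with
\[
e_i\ge\rho(\tau_--\epsilon)\log n\ \text{ in the first case},\qquad e_i\le\rho(\tau_++\epsilon)\log n\ \text{ in the second}.
\]

Without looking at the edges, form $N$ blocks of size $M=\lfloor|V|/N\rfloor$ in $V$, and identify each with $[M]$. Let $\Omega$ be the family of $r$-subsets of $[M]$ and let $\Gamma$ be the symmetric group on $[M]$. Then $|\Omega|\le N^{C_0}$ with $C_0=2r/c_0$, which fixes $\gamma$ and $\delta$. Obtain $\xi(x)$ from $\xi^*$ by flipping $X$ and the $rN$ vertices selected by $x$. This map takes values in $\Xi$. It is equivariant, with $\hat g(u,h)=(\pi(u),\sigma_u^{-1}h)$ on the blocks and $\hat g$ the identity elsewhere. Relabeling by $\hat g$ preserves the law of $G$.

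Choose $L=\Theta(D)$ with $d^{2L+2}\le N^{\gamma/2}$. From the graph induced on the blocks, delete every edge on a cycle of length at most $2L+1$, or on a path of that length or less with both ends in one block. The expected number of such paths and cycles of length $j$ is at most $Md^j$. So whp only $o(n)$ edges are deleted. The remaining graph $G'$ satisfies the hypotheses of Lemma~\ref{lem:patch} with $k=\lfloor\epsilon L\rfloor$. Let $\mu$ be the resulting local distribution.

We evaluate \eqref{eq:gap} with $\lambda=0$. Each term depends on at most two sites, so its mean under $\bar\mu$ is a true expectation. Each block vertex is flipped with probability $r/M$. Each edge of $G'$ contributes at most $-(1-4\epsilon)r/M$, and other edges within a side contribute at most zero. Edges between the sides contribute at most $d|X|r/M=o(|X|)$.

In the first case the average of $e_i$ over the blocks, and the average degree of $G'$, are both $(\rho a+o(1))\log n$. In the second they are $(\rho b+o(1))\log n$ and $((1-\rho)b+o(1))\log n$. Hence
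\[
\frac{\E_x[\Gap(\xi(x))\bar\mu(x)]}{|X|\log n}\le O(\epsilon)+
\begin{cases}
\rho a-\frac12\rho a-\rho\tau_-=\rho(\beta_+-\tau_-)&\text{in the first case},\\[2pt]
\rho\tau_+-\rho b-\frac12(1-\rho)b=\rho(\tau_+-\beta_-)&\text{in the second}.
\end{cases}
\]
For small $\epsilon$ this gives \eqref{eq:neg} whp. By Lemma~\ref{lem:fail}, for any relaxation of size at most $N^{\delta k/2}=n^{\Omega(D)}$, whp the planted matrix is not a maximizer for the randomly relabeled graph. That graph has the same law as $G$.
\end{proof}

\subsection{Proofs for the subexponential lower bound}

Here we follow Charikar, Makarychev and Makarychev \cite{CMM} in rounding a kernel that decays exponentially with distance and is then truncated. We check its local positivity using the recurrence behind the Ihara--Bass formula \cite{Bass}.

\begin{lemma}\label{lem:kernel}
Consider a graph of girth greater than $2L+2$, where $L\ge2$, with a sign on each edge. Let $0<\theta<1$. If $u,u'$ are at distance $j\le L$, let $X_{uu'}$ be $\theta^j$ times the product of the signs on the shortest path between them. Otherwise let $X_{uu'}=0$. If $2k^4L^2\theta^{L+1}<1-\theta^2$, then every principal submatrix of $X$ of order at most $k$ is positive definite.
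\end{lemma}
\begin{proof}
Given $|S|\le k$, let $H$ be the union of $S$ and all paths of length at most $L$ between its vertices. It has at most $k^2L$ vertices. Let $D_H$ be its degree matrix, and let $A_j$ count its nonbacktracking walks of length $j$ with signs. For $j\le L+1$ the entries of $A_j$ lie in $\{0,\pm1\}$, and $X_{SS}$ is a principal submatrix of $X(\theta)=\sum_{j\le L}\theta^jA_j$. We have $A_2=A_1^2-D_H$ and $A_{j+1}=A_1A_j-(D_H-\mathbf I)A_{j-1}$ for $j\ge2$. Therefore
\[
\big(\mathbf I-tA_1+t^2(D_H-\mathbf I)\big)X(t)=(1-t^2)\mathbf I-t^{L+1}A_{L+1}+t^{L+2}(D_H-\mathbf I)A_L .
\]
For $0\le t\le\theta$ the right side is strictly diagonally dominant, so $X(t)$ is nonsingular. Since $X(t)$ is symmetric and $X(0)=\mathbf I$, it stays positive definite on $[0,\theta]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subexp}]
Fix a small $\epsilon$. Choose a constant $m$ and a subset $\Omega_0$ of $\Omega=\Gamma=\{\pm1\}^m$ of density $\rho'\in(\rho-\epsilon,\rho)$. Take $C_0=1$. Independently of the instance, form $N=\lfloor(n-K)/(2^m(1-\rho'))\rfloor$ blocks of $2^m$ vertices, and name their vertices $(u,h)$ with $u\in[N]$ and $h\in\Omega$. Set $\xi(x)_{(u,h)}=\ind{hx_u\in\Omega_0}$.

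The numbers of ones and zeros in the blocks do not depend on $x$, and they are at most $K$ and $n-K$. So we can fix values on the remaining $O(\epsilon n)$ vertices to make $\xi(x)\in\Xi$. The map is equivariant, with $\hat g(u,h)=(\pi(u),\sigma_uh)$. Since $C^*$ is uniform, relabeling preserves the law of $(G,C^*)$.

Discard the remaining vertices and contract each block to a site. Choose $L=\Theta(D)$ with $(2^md)^{2L+2}\le N^{\gamma/2}$. The expected number of cycles of length $j$ in the contracted multigraph, including loops and double edges, is at most $(2^md)^j$. So whp we can delete $o(n)$ edges and obtain girth greater than $2L+2$. Balls of radius $L$ then have at most $\Delta=N^{\gamma/2}$ sites.

Fix $\theta<1$ with $m\arccos\theta\le\epsilon$. The hypothesis of Lemma~\ref{lem:kernel} holds for some $k=e^{\Theta(D)}$. For each $l\in[m]$, give the retained edge between $(u,h)$ and $(u',h')$ the sign $h_lh_l'$, and let $X^{(l)}$ be the corresponding kernel. For $|S|\le k$, let the $l$th coordinates of $(x_u)_{u\in S}$ be the signs of a centered Gaussian vector with covariance $X^{(l)}_{SS}$, independently over $l$. This defines a $k$-local distribution $\mu$.

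If some $u\in T$ is at distance more than $L$ from the rest of $I\cup T$, then $x_u$ is uniform and independent of the rest, so $\mu_{T|z}^{=T}=0$. Any other set $T$ of size $\ell$ can be listed so that all but at most $\ell/2$ of its sites are within distance $L$ of $I$ or of an earlier site. There are at most $2^\ell N^{\ell/2}(k\Delta)^\ell$ such sets, and each has $\|\mu_{T|z}^{=T}\|_1\le2^\ell$. So $\mu$ is $\gamma$-sparse.

Two standard Gaussians with correlation $\theta$ have different signs with probability at most $\arccos\theta$. Thus on each retained edge, $hx_u=h'x_{u'}$ with probability at least $1-\epsilon$, and both ends have $\xi=1$ with probability at least $\rho-2\epsilon$. All but an $O(\epsilon)$ fraction of the edges of $G$ are retained. Counting the edges of $C^*$ and of $G$ gives
\[
\frac{2\,\E_x[\Gap(\xi(x))\bar\mu(x)]}{n\log n}\le\rho^2a-\rho\big(\rho^2a+(1-\rho^2)b\big)+O(\epsilon)=2\rho^2(1-\rho)(\beta_+-\beta_-)+O(\epsilon).
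\]
For small $\epsilon$ this gives \eqref{eq:neg} whp. Lemma~\ref{lem:fail} now applies to every relaxation of size at most $N^{\delta k/2}$, which is at least $\exp(n^{\Omega(1/\log\log n)})$.
\end{proof}

\end{document}
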